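# On the Necessity of Exponent Ordering for Fixed-Time Gradient Flows Interconnected with Fixed-Time Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-time gradient flow can steer a fixed-time stabilized plant to the minimizer of a quadratic cost, provided that the plant is fast enough. For plants stabilized by radial power feedback, composite Lyapunov certificates also require an ordering between the exponents of the two subsystems. Since the cost is convex and the plant is a simple lag, one may ask whether this ordering is needed. We show that, in dimension at least eight, it is exactly the condition under which time-scale separation works for all strongly convex quadratic costs. If it fails near the origin, there is a cost with condition number below 17 for which the loop is unstable at every time-scale separation. If it fails at infinity, there is such a cost for which some solution escapes in finite time. For equal exponents, we determine the order of the worst-case separation threshold. Finally, when the plant matrix is symmetric, normalizing the gradient by the optimality gap makes both the ordering and the separation unnecessary.

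## I. Introduction

### A. Literature Review

In real-time optimization, the output of an algorithm passes through a dynamic plant before the gradient is measured. When both components are designed to converge in fixed time, a basic model of the loop is

$$
\dot x=-kF_\xi(\nabla\phi(z)),\qquad \varepsilon\dot z=A(z-x)-\nu F_\eta(z-x). \tag{1}
$$

Here $x,z\in\mathbb R^N$, $A\in\mathbb R^{N\times N}$, $\varepsilon,k,\nu>0$, and

$$
F_\xi(w)=\frac{w}{|w|^{\xi_1}}+\frac{w}{|w|^{\xi_2}},\qquad F_\xi(0)=0 .
$$

Throughout, $\xi_1,\eta_1\in(0,1)$ and $\xi_2,\eta_2<0$. Fixed-time stability goes back to [1], [2], and the gradient flow in (1) is due to Garg and Panagou [3].

Tang, Krstic and Poveda [4] extended the composite Lyapunov method of [5] to fixed-time stability. They proved that (1) is fixed-time stable for strongly convex quadratic costs when $\eta=\xi$, $\nu$ is large enough, and $\varepsilon$ is small. Their later work [6] allows inputs and more general plants and costs. Its scalar example allows different exponents, under a hypothesis that in our notation reads

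$$
\eta_1\ge\xi_1\quad\text{and}\quad\eta_2\le\xi_2. \tag{2}
$$

The high-order example of [4] has a hypothesis of the same kind. The small-gain theorem of [7] replaces time-scale separation by a gain condition. All these conditions are sufficient ones.

The closest study of mismatched exponents is that of Mendoza-Avila, Efimov, Fridman and Moreno [8]. For general homogeneous systems with homogeneous parasitic dynamics, they obtain global stability when the degrees agree, and local or practical stability otherwise. A mismatch is therefore a recognized risk. Their guarantees do not decide whether it harms the highly structured loop (1). Indeed, we will see that for $A=0$ it is harmless whenever the quadratic cost is scalar or isotropic.

### B. Contributions

We prove that (2) is necessary for a guarantee over all quadratic costs when $N\ge8$. The result covers every choice of exponents that violates (2). One cost serves for all values of $\varepsilon$, $k$, $\nu$ and $A$.

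The reason is that $z\mapsto F_\xi(Qz)$ is in general not a gradient field, so it can feed energy into an oscillation. We place the eigenvalues of $Q$ near the ratios $1:1:4:4:9:9:16:16$ and construct an exact self-similar solution of the leading-order dynamics in which all eight modes grow together. The mechanism resembles the explosive three-wave instability of plasma physics [9], and the construction is a Lyapunov–Schmidt reduction.

Two further results complete the picture. For $\eta=\xi$, the setting of [4], the same construction shows that time-scale separation cannot be dropped when $N\ge8$, and gives its worst-case order. For symmetric $A$ with $|A|<\nu$, a different normalization of the gradient yields fixed-time stability for all exponents and all $\varepsilon$.

Section II gives preliminaries, and Section III states the main results. Section IV constructs the growing solutions. Section V treats the modified flow, and Section VI concludes.

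## II. Preliminaries

### A. Notation and Auxiliary Lemmas

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The notation $Q\succ0$ means symmetric positive definite, and $\overline\lambda(Q)$ is the largest eigenvalue. Let $f_\xi(t)=t^{1-\xi_1}+t^{1-\xi_2}$, so that $|F_\xi(w)|=f_\xi(|w|)\ge|w|$. A dot denotes $d/dt$ and a prime denotes $d/ds$.

The next lemma is a standard application of the Lyapunov–Perron method. It does not require hyperbolicity.

**Lemma 1.** Let $w^*$ be a periodic solution of $w'=g(w)$, with $g$ smooth near its orbit. Let $e(s,w)$ be smooth and satisfy $|e|+|\partial_we|\le ce^{-\lambda s}$ near that orbit for $s\ge0$, where $\lambda>0$. Then $w'=g(w)+e(s,w)$ has a solution on some interval $[s_0,\infty)$ with $w-w^*\to0$. □

*Proof.* By Floquet's theorem, a real periodic linear change of variables takes $w-w^*$ to a variable $y$ with $y'=By+R(s,y)$. Here $B$ is constant, $R(s,0)=O(e^{-\lambda s})$, and $\partial_yR=O(|y|+e^{-\lambda s})$.

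Choose $\lambda_1\in(0,\lambda)$ such that $B+\lambda_1\mathrm{Id}$ has no eigenvalue on the imaginary axis. Then $\tilde y=e^{\lambda_1s}y$ obeys $\tilde y'=(B+\lambda_1\mathrm{Id})\tilde y+\tilde R(s,\tilde y)$, where $\tilde R$ and $\partial_{\tilde y}\tilde R$ tend to zero as $s\to\infty$, uniformly on $|\tilde y|\le1$. The linear part has an integrable Green's function $\mathcal G$. For large $s_0$, the map
$$\tilde y\mapsto\int_{s_0}^\infty\mathcal G(\cdot-s)\tilde R(s,\tilde y(s))\,ds$$
is a contraction of the unit ball of bounded continuous functions on $[s_0,\infty)$. Its fixed point gives the solution. ∎

### B. Fixed-Time Stable Systems

**Definition 1.** The origin of a system with a continuous vector field is *fixed-time stable* if it is Lyapunov stable and there is $T^*$ such that every maximal solution exists on $[0,\infty)$ and vanishes for $t\ge T^*$. □

**Lemma 2** ([2, Lemma 1]). Suppose that a $C^1$, positive definite, radially unbounded function $W$ satisfies $\dot W\le-c(W^{p_1}+W^{p_2})$, with $c>0$ and $0<p_1<1<p_2$. Then the origin is fixed-time stable. □

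## III. Main Results

In Theorems 1 and 2 the cost is $\phi(z)=\frac12z^\top Qz$ with $Q\succ0$. If $\nu>|A|$, the reduced and boundary-layer dynamics of (1) are fixed-time stable whether or not (2) holds.

**Theorem 1.**

(a) Suppose that (2) holds and $\nu>|A|$. For every $N$ and $Q\succ0$, the origin of (1) is fixed-time stable whenever
$$
\varepsilon<\frac{\nu-|A|}{2k\,f_\xi(4\overline\lambda(Q))}. \tag{3}
$$

(b) Suppose that $\eta_1<\xi_1$ and $N\ge8$. There is $Q\succ0$ with condition number below 17 such that, for all $\varepsilon,k,\nu>0$ and all $A$, the origin of (1) is Lyapunov unstable.

(c) Suppose that $\eta_2>\xi_2$ and $N\ge8$. There is $Q\succ0$ with condition number below 17 such that, for all $\varepsilon,k,\nu>0$ and all $A$, some solution of (1) escapes to infinity in finite time. □

Thus, for $N\ge8$ and $\nu>|A|$, every $Q\succ0$ admits an $\varepsilon$ giving fixed-time stability if and only if (2) holds.

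Part (a) is an explicit version of the composite Lyapunov argument of [4], [6]. Its bound does not involve the condition number. For equal exponents and, say, $|A|\le\nu/2$, the next theorem shows that the bound is optimal in the worst case, up to a factor depending only on $\xi$.

**Theorem 2.** Let $\eta=\xi$ and $N\ge8$. There is a constant $c_*=c_*(\xi)$ with the following property. If $L>0$ and $\varepsilon\ge c_*\nu/(kf_\xi(L))$, then there is $Q\succ0$, with $\overline\lambda(Q)\le L$ and condition number below 17, such that the origin of (1) is not fixed-time stable for any $A$. □

The last result uses the optimal value of the cost, which we normalize to zero.

**Theorem 3.** Let $\phi$ be strongly convex with locally Lipschitz gradient and $\min\phi=\phi(0)=0$. Let $A=A^\top$ and $\nu>|A|$. Replace the first equation of (1) by
$$
\dot x=-k_1\frac{\nabla\phi(z)}{\phi(z)^{\xi_1/2}}-k_2\frac{\nabla\phi(z)}{\phi(z)^{\xi_2/2}},\qquad k_1,k_2>0, \tag{4}
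$$
with $\dot x=0$ at $z=0$. Then the origin is fixed-time stable for every $N$ and every $\varepsilon>0$, whether or not (2) holds. □

If $Q$ is a multiple of the identity, the flow in (1) already has the form (4). In particular, the scalar example of [6, Sec. III-C], with zero inputs, needs neither the ordering nor a small $\varepsilon$.

*Remark 1.* The failures in Theorems 1 and 2 do not occur with the linear plant $\varepsilon\dot z=x-z$. Let $y=z-x$, and let $V$ satisfy $\nabla V=kF_\xi$ and $V(0)=0$. Then $V(Qz)+y^\top Qy/(2\varepsilon)$ has derivative $-y^\top Qy/\varepsilon^2$, so the origin is stable and all solutions are bounded. Replacing a linear lag by a fixed-time lag can therefore destabilize the loop.

*Proof of Theorem 1(a).* Put $y=z-x$, $g=Qz$, $L=\overline\lambda(Q)$ and $W=\frac12x^\top Qx+\frac L2|y|^2$. Since $Qx=g-Qy$,
$$
\dot W\le-k\big(|g|-2L|y|\big)f_\xi(|g|)-\frac{L(\nu-|A|)}{\varepsilon}|y|f_\eta(|y|).
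$$
By (2), $t^{1-\xi_r}\le f_\eta(t)$ for $r=1,2$ and $t\ge 0$. Hence $f_\xi(4Lt)\le f_\xi(4L)f_\eta(t)$. Separating the cases $|g|\ge4L|y|$ and $|g|<4L|y|$ gives
$$
\dot W\le-\frac k2|g|f_\xi(|g|)-L\Big(\frac{\nu-|A|}{\varepsilon}-2kf_\xi(4L)\Big)|y|f_\eta(|y|).
$$
Now $f_\eta\ge f_\xi/2$, and $W$ is comparable to $\max(|g|,|y|)^2$. Under (3), Lemma 2 applies with $p_r=1-\xi_r/2$. ∎

## IV. Fixed-Time Gradient Flows in Resonance with a Fixed-Time Plant

### A. Model and Analysis

Take $r=1$ to study the origin and $r=2$ to study infinity. Write
$$(\alpha,\beta)=(\xi_r,\eta_r),\qquad D=4-\alpha-\beta>0 .$$
As shown below, in coordinates that expand at a rate $\Gamma$, the dominant part of (1) is

$$
\begin{aligned}
Z'&=mP-(2-\beta)\Gamma Z,\\
P'&=-m^{-1}QZ-(2-\alpha)\Gamma P-\sigma mP,
\end{aligned}
\qquad m=\frac{|QZ|^{\alpha/2}}{|P|^{\beta/2}}, \tag{5}
$$

where $\sigma\ge0$ is a damping coefficient. A periodic solution of (5) with $\Gamma>0$ represents a self-similar growing oscillation.

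**Proposition 1.** Suppose that $0<\beta\le\alpha<1$ or $\alpha\le\beta<0$. For each sufficiently small $\sigma\ge0$, there exist $\Gamma>0$ and an $8\times8$ matrix $Q\succ0$, with condition number below 17, such that (5) has a periodic solution along which $Z$ and $P$ never vanish. □

The proposition extends to $N>8$ by repeating an eigenvalue and setting the added coordinates to zero. We first deduce the theorems from it.

*Proof of Theorem 1(b), (c) and Theorem 2.* Let $Q_0$ and $\Gamma$ come from Proposition 1. Use $\sigma=0$ if $\alpha\ne\beta$, and a fixed small $\sigma>0$ if $\alpha=\beta$. In (1), take $Q=cQ_0$ with $c>0$, and set $p=x-z$. Then
$$
\dot z=\varepsilon^{-1}\big(\nu F_\eta(p)-Ap\big),\qquad \dot p=-kF_\xi(Qz)-\dot z .
$$
Define $\sigma_0>0$ by $\sigma_0^{2-\alpha}=\nu/(\varepsilon kc^{1-\alpha})$, and let $\varrho=1-(1-\alpha)(1-\beta)$. Substitute
$$
z=\sigma_0e^{(2-\beta)\Gamma s}Z,\qquad p=e^{(2-\alpha)\Gamma s}P,\qquad
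\frac{dt}{ds}=\frac{\varepsilon\sigma_0}{\nu}e^{\varrho\Gamma s}|Q_0Z|^{\alpha/2}|P|^{\beta/2}.
$$
With $m$ computed from $Q_0$, this gives exactly
$$
\begin{aligned}
Z'&=m(P+\Xi_1P)-(2-\beta)\Gamma Z,\\
P'&=-m^{-1}(1+\Xi_2)Q_0Z-(2-\alpha)\Gamma P-\sigma_0e^{(\alpha-\beta)\Gamma s}m(P+\Xi_1P),
\end{aligned}
$$
where
$$\Xi_1=|p|^{\beta-\eta_{3-r}}\mathrm{Id}-|p|^\beta A/\nu,\qquad \Xi_2=|Qz|^{\alpha-\xi_{3-r}} .$$

For (b), take $r=1$ and $c=1$. Near the periodic orbit, $\Xi_1$, $\Xi_2$ and $e^{(\alpha-\beta)\Gamma s}$ decay exponentially as $s\to-\infty$, together with their derivatives in $(Z,P)$. Lemma 1 in reversed time gives a solution asymptotic to the periodic one. The corresponding nonzero solution of (1) tends to the origin backward in time. Hence initial states arbitrarily close to the origin reach one fixed nonzero state, and the origin is unstable.

For (c), take $r=2$ and $c=1$. The same terms now decay as $s\to+\infty$, and Lemma 1 gives a solution with $|z|\to\infty$. Since $\varrho<0$, the elapsed time $t$ is finite.

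For Theorem 2 we have $\alpha=\beta$, and we choose $c$ so that $\sigma_0=\sigma$. The two preceding arguments then apply, with the damping retained in (5). The requirement $\overline\lambda(cQ_0)\le L$ reads
$$\varepsilon kL^{1-\xi_r}/\nu\ge c_r:=\overline\lambda(Q_0)^{1-\xi_r}\sigma^{\xi_r-2},$$
where $c_r$ depends only on $\xi_r$. With $c_*=c_1+c_2$, it holds for at least one $r$. ∎

We prove Proposition 1 in three steps. We first allow four blocks of (5) to have different growth rates, which makes periodic solutions easy to find. We then compute these rates. Finally, we make them equal and positive.

### B. A Family of Periodic Solutions

Identify $\mathbb R^8$ with $\mathbb C^4$, keeping the real inner product. Let $Q=\Omega^2$, where $\Omega$ acts on block $n\in\{1,2,3,4\}$ by
$$
\Omega_nw=(\omega_n+d_n)w+\delta_n\bar w,\qquad \omega_n=n\sqrt\kappa .
$$
Here $\kappa\in(\frac1{16},1)$, and $d_n\in\mathbb R$ and $\delta_n\in\mathbb C$ are small. The map $\Omega_n$ is symmetric, with eigenvalues $\omega_n+d_n\pm|\delta_n|$.

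In block $n$ of (5), replace $\Gamma$ by $2\gamma_n/D$. In the variables $\mu=\log m$, $u=m^{-1/2}\Omega Z$ and $v=m^{1/2}P$, the resulting system is equivalent to
$$
u_n'=\Omega_nv_n-(q_n+\gamma_n)u_n,\qquad
v_n'=-\Omega_nu_n+(q_n-\gamma_n-\sigma e^\mu)v_n, \tag{6}
$$
$$
D\mu=\alpha\log|\Omega u|^2-\beta\log|v|^2, \tag{7}
$$
where $q_n=\mu'/2+(\alpha-\beta)\gamma_n/D$.

Let $e_j(s)=e^{2ij\sqrt\kappa s}$. For a function $f$ of period $\pi/\sqrt\kappa$, write $f=\sum_j\hat f(j)e_j$. Let $\langle f\rangle$ be its mean and $\Pi_nf$ its projection onto the harmonics $\pm n$.

Choose weights in the nonempty two-dimensional polygon
$$
\mathcal I=\Big\{I\in\mathbb R_{>0}^4:\ \sum_nI_n=\sum_nI_n\omega_n^2=1\Big\}
$$
such that
$$
\Lambda_j:=D+\sum_nI_n(\beta+\alpha\omega_n^2)\frac{j^2}{j^2-n^2}\ne0\quad\text{for all integers }j\ge5. \tag{8}
$$
Almost every $I\in\mathcal I$ satisfies (8). Indeed, $\alpha\beta>0$ implies that $t\mapsto(\beta+\alpha\kappa t)/(j^2-t)$ is strictly convex or strictly concave on $[1,16]$. It cannot agree with an affine function at $t=1,4,9,16$, so $\Lambda_j$ is a nonconstant affine function on $\mathcal I$. Note also that $\Lambda_0=D$ and $\Lambda_j\to4$.

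We look for solutions of the form
$$
v_n=\sqrt{I_n}\,e^{i\omega_ns}(a_n+b_n),\qquad iu_n=\sqrt{I_n}\,e^{i\omega_ns}(a_n-b_n),
$$
with $a_n,b_n,\mu$ of period $\pi/\sqrt\kappa$. Equation (6) becomes
$$
\begin{aligned}
a_n'&=(id_n-\gamma_n)a_n+i\delta_ne_{-n}\bar b_n+q_nb_n-\tfrac\sigma2e^\mu(a_n+b_n),\\
b_n'&=-(2i\omega_n+id_n+\gamma_n)b_n-i\delta_ne_{-n}\bar a_n+q_na_n-\tfrac\sigma2e^\mu(a_n+b_n).
\end{aligned} \tag{9}
$$
The norms in (7) are
$$
|v|^2=\sum_nI_n|a_n+b_n|^2,\qquad
|\Omega u|^2=\sum_nI_n\big|(\omega_n+d_n)(a_n-b_n)-\delta_ne_{-n}\overline{(a_n-b_n)}\big|^2 .
$$
For $\sigma=0$ there is a base solution, with $a_n=1$ and all other unknowns zero. It describes uniform circular motion in each block.

**Lemma 3.** Assume (8). For $(\zeta,\sigma)$ near zero in $\mathbb C^4\times\mathbb R$, equations (7) and (9) have a solution $(a,b,\mu,d,\delta,\gamma)$ with $\langle a_n\rangle=1$ and $\hat\mu(n)=\zeta_n$ for $n=1,\dots,4$. It is real analytic in $(\zeta,\sigma)$ and equals the base solution at zero.

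For $\sigma=0$, the terms of first order in $\zeta$ vanish for $a_n,d_n,\gamma_n$. For $\mu$ and $b_n$, they contain only the harmonics $1\le|j|\le4$. □

*Proof.* We apply the analytic implicit function theorem, with $a_n,b_n,\mu$ in the periodic Sobolev space $H^5$. Equation (9) takes values in $H^4$, and (7) in $H^5$. We must solve the linearized problem uniquely for arbitrary data.

The first equation of (9) linearizes to $a_n'-id_n+\gamma_n=\text{data}$. Together with $\langle a_n\rangle$, this determines $a_n$, $d_n$ and $\gamma_n$. After moving these into the data, the remaining equations are
$$
b_n'+2i\omega_nb_n+i\delta_ne_{-n}-\mu'/2=\text{data},
$$
$$
D\mu+2\sum_nI_n\operatorname{Re}\big[(\beta+\alpha\omega_n^2)b_n+\alpha\omega_n\delta_ne_{-n}\big]=\text{data}.
$$
Since $\hat\mu(\pm n)$ is prescribed, harmonic $-n$ of the first equation determines $\delta_n$. Its other harmonics give
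$$\hat b_n(j)=\frac{j}{2(j+n)}\hat\mu(j)+\text{data},\qquad j\ne-n.$$
For $j=0$ and $j\ge5$, harmonic $j$ of the second equation then reads $\Lambda_j\hat\mu(j)=\text{data}$. Its harmonic $n\in\{1,\dots,4\}$ determines the remaining coefficient $\hat b_n(-n)$, because $\beta+\alpha\omega_n^2\ne0$.

The numbers $\Lambda_j$ are bounded away from zero, so the inverse is bounded. Setting all data except $\zeta$ to zero gives the statements about first-order terms. ∎

### C. The Growth Rates

In this subsection $\sigma=0$. The symbol $O_j$ denotes a quantity whose Taylor expansion in $\zeta$ has no terms of degree below $j$.

Let $h$ be the first-order part of $\log|P|^2$. It is a real trigonometric polynomial with harmonics $1\le|j|\le4$, and we write $h_j=\hat h(j)$. Define
$$
\tau(h)=\operatorname{Im}\big(h_1^2\bar h_2,\ 2h_1h_2\bar h_3,\ 2h_1h_3\bar h_4,\ h_2^2\bar h_4\big)\in\mathbb R^4 .
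$$
Its entries correspond to the resonances $1+1=2$, $1+2=3$, $1+3=4$ and $2+2=4$. Also define
$$
\chi(t)=2\alpha t^2+\alpha\beta t-\tfrac12\beta D,\qquad \chi_j=\chi(\kappa j),
$$
$$
M=\begin{pmatrix}
2\chi_{-2}&\chi_{-6}&\chi_{-12}&0\\
-\chi_1&\chi_{-3}&0&2\chi_{-8}\\
0&-\chi_2&\chi_{-4}&0\\
0&0&-\chi_3&-\chi_4
\end{pmatrix}.
$$

**Lemma 4.** We have $(4-\alpha)\zeta_n=-(\beta+\alpha\omega_n^2)h_n$, so $(h_1,\dots,h_4)$ can replace $\zeta$ as the parameter. Moreover,
$$
\gamma_n=-\frac{2\omega_n}{(4-\alpha)^2I_n}\big(M\tau(h)\big)_n+O_4 . \tag{10}
$$
□

*Proof.* Define
$$
J_n=\tfrac12(|v_n|^2+|u_n|^2),\qquad R_n=\tfrac12(|v_n|^2-|u_n|^2),\qquad C_n=v_n\cdot\Omega_nu_n .
$$
Define $\tilde J_n,\tilde R_n$ in the same way, with $\Omega_nv_n,\Omega_nu_n$ in place of $v_n,u_n$. Dropping the index means summing over $n$. By Lemma 3, $J$ and $\tilde J$ equal $1+O_2$, while $R_n,\tilde R_n,C_n=O_1$. Equation (6) gives
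$$
\begin{aligned}
J_n'&=2q_nR_n-2\gamma_nJ_n,&\qquad R_n'&=2q_nJ_n-2C_n-2\gamma_nR_n,\\
\tilde J_n'&=2q_n\tilde R_n-2\gamma_n\tilde J_n,& C_n'&=2\tilde R_n-2\gamma_nC_n .
\end{aligned} \tag{11}
$$

*Step 1: energy balance in one block.* Averaging the equation for $J_n$ gives
$$2I_n\gamma_n(1+O_1)=\langle\mu'R_n\rangle .$$
By Lemma 3 and (9),
$$R_n=2I_n\operatorname{Re}b_n+O_3,\qquad b_n'+2i\omega_nb_n=q_n-i\delta_ne_{-n}+O_3 .$$
Therefore
$$
\hat R_n(j)=I_n\frac{j^2}{j^2-n^2}\hat\mu(j)+O_3,\qquad j\ne0,\pm n .
$$
The multiplier is real and even in $j$. Up to $O_3$, these harmonics of $R_n$ are thus orthogonal to the corresponding harmonics of $\mu'$. It follows that $\langle\mu'R_n\rangle=\langle(\Pi_n\mu')R_n\rangle+O_4$, and that $\langle(\Pi_n\mu')R_l\rangle=O_4$ for $l\ne n$. Hence
$$
2I_n\gamma_n(1+O_1)=\Phi_n+O_4,\qquad \Phi_n:=\langle(\Pi_n\mu')R\rangle . \tag{12}
$$

*Step 2: the constraint.* Let $\simeq$ denote equality up to an $O_2$ constant and an $O_3$ function. Summing (11) gives
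$$
J'\simeq\mu'R,\qquad \tilde J'\simeq\mu'\tilde R,\qquad 4\tilde R\simeq(\mu-R)'' . \tag{13}
$$
Differentiate (7), using $|v|^2=J+R$ and $|\Omega u|^2=\tilde J-\tilde R$. We obtain
$$
D\mu'+\alpha\tilde R'+\beta R'\simeq\Psi:=\alpha\tilde R(\mu-\tilde R)'+\beta R(R-\mu)' .
$$
Multiply by $\Pi_n\mu$ and average. By (13), $\Pi_n\tilde R=\omega_n^2\Pi_n(R-\mu)+O_3$. Integration by parts then yields
$$
-(\beta+\alpha\omega_n^2)\Phi_n=\langle(\Pi_n\mu)\Psi\rangle+O_4 . \tag{14}
$$

*Step 3: evaluation.* To first order, $h=R-\mu$ and $D\mu+\alpha\tilde R+\beta R=0$. Together with (13), these give, to first order,
$$
\begin{aligned}
\tilde R&=-\tfrac14h'',&\qquad (4-\alpha)\mu&=\tfrac\alpha4h''-\beta h,\\
(4-\alpha)(\mu-\tilde R)&=h''-\beta h,& (4-\alpha)R&=Dh+\tfrac\alpha4h'' .
\end{aligned} \tag{15}
$$
The formula for $\mu$ is the stated relation between $\zeta_n$ and $h_n$. Substitution also gives $(4-\alpha)\Psi=-\mathcal B'+O_3$, where
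$$
\mathcal B=\frac\alpha8(h'')^2-\frac{\alpha\beta}4(h')^2-\frac{\beta D}2h^2=\sum_{j,l}\chi(\kappa jl)\,h_jh_l\,e_{j+l}.
$$
By (12) and (14),
$$
2(4-\alpha)^2I_n\gamma_n=\langle(\Pi_nh')\mathcal B\rangle+O_4
=-4\omega_n\operatorname{Im}\Big(h_n\sum_{j+l=-n}\chi(\kappa jl)h_jh_l\Big)+O_4 .
$$
Listing the pairs with $1\le|j|,|l|\le4$ gives row $n$ of $M$. ∎

The cubic terms will suffice unless $D=2\alpha\beta$. On that curve, one combination of the rates vanishes to third order, and we need its quartic term.

**Lemma 5.** Suppose that $\alpha,\beta<0$ and $D=2\alpha\beta$. There is a vector $\ell\in\mathbb R^4$, independent of $h$, such that
$$
\ell\cdot\gamma=\mathcal Q(h)+O_5,\qquad \mathcal Q(h):=\big\langle(h''+2\beta h)^3h'\big\rangle .
$$
□

*Proof.* Call a function *balanced* if its zeroth-order part is constant and its first-order part has mean zero. By Lemma 3, $m$ and the blockwise contributions to
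$$
E=|P|^2,\quad G=|QZ|^2,\quad S=Z\cdot QZ,\quad T=P\cdot QP,\quad C=P\cdot QZ
$$
are balanced. Derivatives and analytic functions of balanced functions are also balanced.

Write $f\sim g$ if $f-g=\sum_n\gamma_n\varphi_n$ with each $\varphi_n$ balanced. Since $\gamma=O_3$, the mean of such a difference is a fixed linear form in $\gamma$ plus $O_5$. We use $\equiv$ for equality of numbers modulo such terms.

From (5), with the blockwise rates,
$$S'\sim2mC,\qquad E'\sim-2C/m,\qquad C'\sim mT-G/m,\qquad T'\sim-G'/m^2 .$$
In particular,
$$
S'\sim-m^2E',\qquad (C^2)'\sim TS'+GE'. \tag{16}
$$
Put $\rho=\sqrt{EG}$, $e^{2\vartheta}=E^{1-\beta}G^{\alpha-1}$, $X_\pm=\rho e^{\pm\vartheta}$ and $\Delta=D/2-1>0$. Then $X_+=m^2E$, $X_-=G/m^2$, and
$$
\Delta\log E=(1-\alpha)\log\rho+\vartheta,\qquad \Delta\log G=(1-\beta)\log\rho-\vartheta . \tag{17}
$$
Define $Y_\pm$ by $\Delta S=\alpha Y_+-X_+$ and $\Delta T=\beta Y_--X_-$. The formulas for $S'$ and $T'$, together with (17), give $Y_\pm'\sim e^{\pm\vartheta}\rho'$. Hence $X_\mp Y_\pm'\sim\rho\rho'$, which has mean zero. Moreover,
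$$\langle X_-X_+'\rangle=\Delta\langle GE'\rangle=\langle\rho^2\vartheta'\rangle .$$
Averaging the second relation in (16) and multiplying by $\Delta^2$ therefore gives
$$
0\equiv\alpha\beta\langle Y_-Y_+'\rangle+\tfrac D2\langle\rho^2\vartheta'\rangle . \tag{18}
$$

Let $B_\pm=Y_\pm-\rho$, so that $B_\pm'\sim(e^{\pm\vartheta}-1)\rho'$. Then $B_+'=O_2$ and $(B_++B_-)'=O_3$, which implies
$$\langle B_-B_+'\rangle=\langle(B_++B_-)B_+'\rangle=O_5 .$$
Thus $\langle Y_-Y_+'\rangle\equiv\langle\rho(B_+'-B_-')\rangle\equiv2\langle\rho\rho'\sinh\vartheta\rangle$, and (18) becomes
$$
0\equiv\big\langle(2\alpha\beta\sinh\vartheta-D\vartheta)\rho\rho'\big\rangle=\tfrac D6\langle\vartheta^3\rho'\rangle+O_5 .
$$

By (17), $\langle\vartheta^3\rho'\rangle=\frac{\Delta}{1-\alpha}\langle\vartheta^3h'\rangle+O_5$. To first order, $\log E=h$ and $\log G=\mu-\tilde R$. Using (15) and $4-\alpha-3\beta=-2\beta(1-\alpha)$, we find
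$$
2\vartheta=-\frac{1-\alpha}{4-\alpha}(h''+2\beta h)+O_2 .
$$
Hence $\mathcal Q(h)\equiv0$, which is the claim. ∎

### D. Proof of Proposition 1

Let $\mathbf 1=(1,1,1,1)$. It suffices to find, for $\sigma=0$ and some fixed $\kappa$ and $I$, arbitrarily small $h$ such that

$$
\gamma(h)\text{ is a positive multiple of }\mathbf 1,\quad\text{and}\quad\partial_h\gamma(h)\text{ is surjective.} \tag{19}
$$

Indeed, by surjectivity the same value of $\gamma$ is attained for every small $\sigma$. All four blocks then have the same $\Gamma>0$, so we obtain a solution of (5) of period $2\pi/\sqrt\kappa$. It is close to the base solution, so $Z$ and $P$ never vanish, and the condition number of $Q$ is close to 16.

**Case 1: $D\ne2\alpha\beta$.** The roots of $\chi$ have sum $-\beta/2$ and product $-\beta D/(4\alpha)<0$. Call them $t_-<0<t_+$. Then
$$
(t_++2t_-)(2t_++t_-)=\frac{\beta(2\alpha\beta-D)}{4\alpha}\ne0 . \tag{20}
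$$
The determinant of $M$ is a polynomial in $\kappa$. At $\kappa=t_+/4$ we have $\chi_4=0$, and so
$$\det M=4\chi_{-2}\chi_{-8}\chi_2\chi_3 .$$
The first two factors are nonzero by (20). The last two are nonzero because $2\kappa$ and $3\kappa$ lie in $(0,t_+)$. The polynomial is therefore not identically zero, and we can fix $\kappa\in(\frac1{16},1)$ with $M$ invertible.

Let $\tau^*=-M^{-1}(I_n/\omega_n)_{n=1}^4$. The map $I\mapsto\tau^*$ is a linear isomorphism, and $\mathcal I$ spans a three-dimensional space. We can thus choose $I\in\mathcal I$ satisfying (8) and $(\tau_1^*,\tau_2^*)\ne(0,0)$.

Next, we construct a smooth right inverse of $h\mapsto\tau(h)$ near $\tau^*$. For a target $\tau$, put $w_j=c_j+i\tau_j$, $j=1,2$. Choose the real constants $c_1,c_2$ so that $w_1\bar w_2\notin\mathbb R$ at $\tau=\tau^*$. Set
$$h_1=1,\qquad h_2=\bar w_1,\qquad h_3=\bar w_2/(2w_1).$$
This produces the first two entries of $\tau$. Since $h_1h_3\bar h_2^2=w_1\bar w_2/2$ is not real, the last two entries give two independent real linear equations for $h_4$. Hence there is $h^*$ with $\tau(h^*)=\tau^*$ and $\partial_h\tau(h^*)$ surjective.

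By (10), the map $(\lambda,h)\mapsto\lambda^{-3}\gamma(\lambda h)$ extends analytically to $\lambda=0$. At $(0,h^*)$ it equals $2(4-\alpha)^{-2}\mathbf 1$ and has a surjective derivative in $h$. For small $\lambda>0$, the implicit function theorem gives $h$ near $h^*$ such that $\lambda h$ satisfies (19).

**Case 2: $D=2\alpha\beta$.** This condition is $(2\alpha+1)(2\beta+1)=9$. It is impossible for $\alpha,\beta\in(0,1)$. For $\alpha\le\beta<0$, it forces $-2\le\beta<-\frac12$. Take $\kappa=-\beta/4\in(\frac18,\frac12]$ and any $I\in\mathcal I$ satisfying (8).

Now $\chi_j=-\frac{\alpha\beta^2}{8}(j+2)(4-j)$. The last three rows of $M$ are proportional to
$$
(9,7,0,144),\qquad(0,1,2,0),\qquad(0,0,1,0).
$$
By Lemmas 4 and 5, the map
$$
\Theta_\lambda(h)=\big(\lambda^{-3}\gamma_2,\ \lambda^{-3}\gamma_3,\ \lambda^{-3}\gamma_4,\ \lambda^{-4}\ell\cdot\gamma\big)(\lambda h)
$$
extends analytically to $\lambda=0$. Up to an invertible linear transformation, $\Theta_0$ equals $(\tau_2,\tau_3,\tau_1+16\tau_4,\mathcal Q)$.

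Put $\theta=2\sqrt\kappa s$, and consider the subspace of functions
$$
h=c_1\cos\theta-c_2\sin2\theta-c_3\sin3\theta-c_4\sin4\theta,\qquad c\in\mathbb R^4 .
$$
On it $\tau_2=\tau_3=0$, and
$$h''+2\beta h=\beta(3c_1\cos\theta-6c_2\sin2\theta-11c_3\sin3\theta-18c_4\sin4\theta).$$
Expanding the products gives
$$
\tau_1+16\tau_4=\tfrac18c_2(16c_2c_4-c_1^2),\qquad
\mathcal Q=54\sqrt\kappa\,\beta^3c_1c_3\,(c_1^2-c_2^2-5c_2c_4).
$$
The three terms of $\mathcal Q$ come from $1+1+1=3$, $1+3=2+2$ and $1+4=2+3$.

Both expressions vanish at $c=(\sqrt{176},11,1,1)$, and their Jacobian with respect to $(c_1,c_4)$ is nonsingular there. At the same point, the Jacobian of $(\tau_2,\tau_3)$ with respect to $(\operatorname{Re}h_3,\operatorname{Re}h_4)$ is triangular with nonzero diagonal. So $\Theta_0$ has a zero with surjective derivative, and the same holds for $\Theta_\lambda$ for small $\lambda>0$.

This surjectivity forces the linear map $\gamma\mapsto(\gamma_2,\gamma_3,\gamma_4,\ell\cdot\gamma)$ to be invertible. Consequently, $\gamma$ has arbitrarily small zeros at which its derivative is surjective. Near such a zero it takes all sufficiently small values, including positive multiples of $\mathbf 1$. This proves (19). ∎

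## V. A Fixed-Time Flow That Needs No Time-Scale Separation

The right-hand side of (4) is a gradient field, which makes the loop a damped Hamiltonian system. Such systems, with power-law kinetic energies, are used for linear convergence in [10]. As in that work, we combine the energy with a cross term.

*Proof of Theorem 3.* Put $y=z-x$ and
$$
U(z)=\sum_{r=1}^2\frac{k_r\,\phi(z)^{1-\xi_r/2}}{1-\xi_r/2},\qquad
K(y)=\frac1\varepsilon\Big(\nu\sum_{r=1}^2\frac{|y|^{2-\eta_r}}{2-\eta_r}-\frac12y^\top Ay\Big).
$$
Both functions are $C^1$, and the loop reads
$$\dot z=-\nabla K(y),\qquad \dot y=\nabla U(z)-\nabla K(y).$$
Since $\nu>|A|$, both $K$ and $y\cdot\nabla K$ are comparable to $|y|f_\eta(|y|)$. Strong convexity bounds $U$ below by a positive multiple of $|z|f_\xi(|z|)$. The inequality $z\cdot\nabla\phi\ge\phi$ gives $z\cdot\nabla U\ge U/2$.

The energy $H=U+K$ satisfies $\dot H=-|\nabla K|^2$. Hence the origin is stable, and all solutions are bounded and complete.

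Below, $c$ denotes positive constants that do not depend on the solution. The function $X=\frac12|z|^2-z\cdot y$ satisfies
$$
\dot X=y\cdot\nabla K-z\cdot\nabla U\le-\tfrac12H+c|y||\nabla K| .
$$
Let $b>0$ be the least of the four numbers $|\xi_r|/(2-\xi_r)$ and $|\eta_r|/(2-\eta_r)$. Set $\psi(\lambda)=\min(\lambda^b,\lambda^{-b})$. On a shell $\lambda\le H\le2\lambda$, the lower bounds for $U$ and $K$ give
$$|z|^2+|y|^2\le c\lambda\psi(\lambda),$$
with $c$ independent of $\lambda$. Hence $|X|\le c\lambda\psi(\lambda)$, and Young's inequality gives
$$
\dot X\le-\tfrac14\lambda-c\,\psi(\lambda)\dot H .
$$
Since $H$ is nonincreasing, a solution visits the shell during a single time interval. Integrating over that interval bounds its length by $c\psi(\lambda)$. The total time during which $H>0$ is therefore at most $c\sum_{j\in\mathbb Z}\psi(2^j)<\infty$. ∎

## VI. Conclusions

For $N\ge8$ and $\nu>|A|$, time-scale separation makes the loop (1) fixed-time stable for all strongly convex quadratic costs exactly when the exponents satisfy (2). For equal exponents and $|A|\le\nu/2$, the worst-case threshold over $\overline\lambda(Q)\le L$ has order $\nu/(kf_\xi(L))$. For symmetric $A$, both restrictions disappear when the gradient is normalized by the optimality gap, which requires knowing the optimal value.

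The counterexamples use tuned eigenvalues and particular solutions. We have not shown that the failures persist on an open set of costs or of initial conditions. Whether (2) is necessary in dimensions two to seven also remains open.
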